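# ON THE NUMBER OF RANDOM PIXELS FOR UNIQUE IMAGE COMPLETION USING ENSEMBLES OF TRIGONOMETRIC DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many random pixels determine, with a single mask, every patch that is exactly $\tau$-sparse in some dictionary of an ensemble. The number of image dimensions is fixed. For the multidimensional DCT or DFT with side lengths that are powers of one prime, we prove that $O(\tau\log\tau)$ pixels suffice, independently of the patch size $n$. For power-of-two sides this order is optimal, up to the trivial cap $n$. For arbitrary sides we obtain $O(\tau\log n)$. The bound $O(\tau\log\tau)$ also holds for the infinite, arbitrarily coherent ensemble of all cosine, sine and Fourier dictionaries with dyadic frequencies, provided that $\tau$ is at most a small constant times the shortest side. In two dimensions, a restriction of this kind is necessary. The results concern uniqueness and do not provide an efficient decoder.

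*Index Terms*— image completion, dictionary ensembles, compressed sensing, uniqueness conditions, linear recurrences

## 1. INTRODUCTION

Nonlocal restoration methods such as [1, 2] give different groups of patches different sparse models. When pixels are missing, the model of a patch must be inferred together with its coefficients. Miandji and Unger [3] asked when this problem has a unique solution. Using blind compressed sensing [4], they reduced it to a property of the mask, which must preserve the rank of every pair of sparse supports in the ensemble. They then bounded the probability that a random mask preserves the rank of a given pair.

In this paper we treat all pairs at once. For the DCT with power-of-two sides, the standard dictionary of image coding, we show that the required number of pixels has order $\min(n,\tau\log\tau)$ in every fixed dimension. When $\tau$ is at most a small multiple of the shortest side, the same number serves all trigonometric dictionaries with dyadic frequencies simultaneously. The patch size, the number of dictionaries, their redundancy and their coherence are all absent from the bound.

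The proof is algebraic. We reduce the difference of two patches modulo a prime, which produces a linear recurrence array over a finite field. The main step shows that very few such arrays have small support.

**Notations** - Logarithms are natural unless a base is shown. The field with $q$ elements is $\mathbb F_q$. Positive constants $c_d,C_d$ depend only on the dimension $d$ and may change between statements. The columns of a matrix $A$ indexed by $I$ form $A_{.,I}$.

## 2. PROBLEM DEFINITION

A patch is a complex-valued function on the box
$$Q=\prod_{i=1}^d\{0,\dots,N_i-1\},\qquad N_i\ge2,\qquad n=|Q|.$$
We observe it on a uniformly random set $\Lambda\subseteq Q$ of $m$ pixels. The restriction operator $\mathrm I_{\Lambda,.}$ is the *spike ensemble* of [3]. A dictionary ensemble $\Psi$ is any collection of dictionaries, possibly infinite. From $\hat p=\mathrm I_{\Lambda,.}p$, one completes the patch by solving
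$$\min_{D\in\Psi,\;c}\|c\|_0\quad\text{s.t.}\quad \hat p=\mathrm I_{\Lambda,.}Dc.\tag{1}$$

**Definition 1** ([3, 4]). *The mask is* $\tau$-rank preserving *of $\Psi$ if*
$$\operatorname{rank}\big(\mathrm I_{\Lambda,.}[A_{.,I},B_{.,J}]\big)=\operatorname{rank}[A_{.,I},B_{.,J}]\tag{2}$$
*for all $A,B\in\Psi$ and all $I,J$ of size at most $\tau$.*

Equivalently, no two distinct patches that are $\tau$-sparse in dictionaries of $\Psi$ agree on $\Lambda$. For every such patch $p$, each solution of (1) then satisfies $Dc=p$.

Analytical atoms are given by formulas that make sense outside $Q$. We call a function $f:\mathbb Z^d\to F$, where $F$ is a field, an *array*.

**Definition 2.** *The* order *of $f$, written $\operatorname{ord}f$, is the dimension of the span of its translates, that is, the rank of the matrix $(f(x+y))_{x,y\in\mathbb Z^d}$. The* weight *$w(f)$ is the fraction of pixels of $Q$ at which $f\neq0$.*

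Order is subadditive. A plane wave has order $1$, and a separable product of $d$ cosines has order at most $2^d$.

To handle the boundary, we assign one of three types to each axis $i$:

- *Periodic*: arrays must be invariant under $x_i\mapsto x_i+N_i$.
- *Mirrored*: arrays must be invariant under $x_i\mapsto-1-x_i$ and $x_i\mapsto x_i+2N_i$.
- *Free*: no condition is imposed on arrays.

An array meeting these conditions is *admissible*. DFT atoms are admissible with periodic axes. The DCT atoms
$$\prod_{i=1}^d\cos\frac{\pi(2x_i+1)s_i}{2N_i},\qquad 0\le s_i<N_i,\tag{3}$$
are admissible with mirrored axes.

Our only other hypothesis is arithmetic.

**Definition 3.** *A set of complex arrays has* residue size *$q$ if, for each finite subset, there are a field $E\subseteq\mathbb C$ containing its values and a discrete valuation on $E$ that is bounded below on these values and whose residue field embeds in $\mathbb F_q$.*

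*An ensemble has* type *$(\rho,q)$ if its atoms are, up to scaling, restrictions to $Q$ of admissible arrays of order at most $\rho$ that form a set of residue size $q$.*

For example, the integer-valued arrays have residue size $2$, by the $2$-adic valuation on $\mathbb Q$. Section 4 verifies the definition for trigonometric dictionaries.

## 3. UNIQUENESS

We first review the available bounds, and then state and prove the main result.

The argument in [3] concerns one pair of supports. If their span has dimension $r$ and largest leverage score $\alpha$, rank is lost with probability at most $re^{-m/(n\alpha)}$. Since $n\alpha\ge r$, a union bound over the pairs in (2) gives a sample size that is at least quadratic in $\tau$.

More is known for a single orthonormal dictionary with entries of size $O(n^{-1/2})$. A fixed Fourier-sparse signal is recovered from $O(\tau\log n)$ samples [5]. Guarantees for all signals come from the restricted isometry property, which holds with $O(\tau\log^2\tau\log n)$ samples [6]. A recent theorem of Burstein, Iosevich and Krause, stated in [7, Section 7.3], lowers this to $O(\tau\log(2\tau)\log(2en/\tau))$ for unitary matrices with entries of equal modulus. This route cannot remove the dependence on $n$, since uniform $\ell_1$ recovery requires $\Omega(\tau\log(n/\tau))$ measurements [8]. Related results for nonorthogonal systems assume a lower Riesz bound [9] or incoherence [10], and no such bound holds uniformly for our ensembles.

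Bounds independent of $n$ are known for the one-dimensional DFT of prime length [11]. For length $p^a$ with $p$ fixed, the description of universal sampling sets in [12, 13] gives $O(\tau\log\tau)$ by coupon collecting. In dimension $d$, a *designed* set of $O(\tau\log^{d-1}\tau)$ points determines all sums of $\tau$ plane waves [14, 15]. We are not aware of a published bound of order $\tau\log\tau$ for random pixels when $d\ge2$.

Put $\gamma_d=2^{d(d+3)/2}$, $A_0=2$, and $A_d=2^{2d+8}(d+2)A_{d-1}$.

**Theorem 1.** *Let $k=2\rho\tau$, and assume that every free axis has length at least $\gamma_dk$. If*
$$m\ge 8A_d\,k\log(2kq),\tag{4}$$
*then with probability at least*
$$1-\exp\Big(-\frac{m}{2^{d+4}k}\Big)\tag{5}$$
*the following holds simultaneously for all ensembles $\Psi$ of type $(\rho,q)$. Any two distinct patches that are $\tau$-sparse in dictionaries of $\Psi$ differ at more than $m/(2^{d+1}k)$ pixels of $\Lambda$. In particular, the mask is $\tau$-rank preserving of $\Psi$.*

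The ensemble may therefore be chosen, within its type, after the data have been seen. Moreover, if up to $m/(2^{d+2}k)$ observed pixels are corrupted arbitrarily, the true patch is the only $\tau$-sparse patch with the fewest disagreements.

Theorem 1 rests on the following count. We allow $d=0$, in which case an array is a scalar and $Q$ is one pixel.

**Theorem 2.** *Let $k\ge1$, and assume that every free axis has length at least $\gamma_dk$. For $\lambda\ge A_d\log(2kq)$,*
$$Z_d(k,\lambda):=\sum_f e^{-\lambda k\,w(f)}\le e^{-\lambda/2^{d+1}},\tag{6}$$
*where the sum runs over the nonzero admissible arrays over $\mathbb F_q$ of order at most $k$.*

Thus at most $(2kq)^{A_dk\delta}$ of these arrays have weight at most $\delta$, whatever the size of $Q$.

For $d=1$ the idea is simple. A sequence of order $k$ is determined by $2k$ consecutive values, and a typical window of that length contains only $O(k\delta)$ nonzero values. For larger $d$, the corresponding window is a cube with $(2k)^d$ points, which is too large. We instead reveal the array slice by slice and show that later slices carry less and less information.

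For $u\in\mathbb Z$, let $f_u=f(u,\cdot)$ be a *slice* of $f$. It is an array in $d-1$ variables, and its weight and admissibility refer to the remaining axes.

**Lemma 1.** *Let $d\ge1$, and work over any field.*

*(a) If $\operatorname{ord}f\le k$ and $f$ vanishes on $k$ consecutive slices, or on a cube of side $k$, then $f=0$.*

*(b) Each array $f$ of finite order has a* profile *of integers $b_0(f)\ge b_1(f)\ge\dots\ge0$, with sum $\operatorname{ord}f$, such that the following hold for all $u\in\mathbb Z$ and $j\ge0$. If $f$ vanishes on the slices $u,\dots,u+j-1$, then*
$$\operatorname{ord}f_{u+j}\le b_j(f).\tag{7}$$
*If two arrays $f,g$ of finite order agree on these slices, then*
$$\operatorname{ord}(f_{u+j}-g_{u+j})\le2^{d-1}\big(b_{\lfloor j/2\rfloor}(f)+b_{\lfloor j/2\rfloor}(g)\big).\tag{8}$$

*Proof.* Let $T_i$ be the unit shift along axis $i$. It is injective, so it is invertible on every finite-dimensional space that it preserves. Its characteristic polynomial on the span of the translates of $f$ gives a recurrence of degree at most $k$ with nonzero first and last coefficients. Hence $k$ consecutive zeros on an axis-parallel line force $f$ to vanish on that line. This proves (a).

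Put $R=F[T_1,\dots,T_d]$ and $R'=F[T_2,\dots,T_d]$. Let $\operatorname{Ann}f\subseteq R$ be the ideal of polynomials that annihilate $f$. By the same invertibility, $Rf$ contains all translates of $f$ whenever it is finite-dimensional. So $\operatorname{ord}f=\dim R/\operatorname{Ann}f$.

Let $\mathfrak a_j(f)\subseteq R'$ consist of the coefficients of $T_1^j$ in those elements of $\operatorname{Ann}f$ whose $T_1$-degree is at most $j$. These sets are ideals, and multiplication by $T_1$ shows that they increase with $j$. Define
$$b_j(f)=\dim R'/\mathfrak a_j(f).$$
Filtering $R/\operatorname{Ann}f$ by $T_1$-degree gives the successive quotients $R'/\mathfrak a_j(f)$. Therefore $\sum_jb_j(f)=\operatorname{ord}f$.

If $\sum_{l\le j}a_lT_1^l$ annihilates $f$, then $\sum_{l\le j}a_lf_{u+l}=0$. When the first $j$ of these slices vanish, $\mathfrak a_j(f)$ thus annihilates $f_{u+j}$. This proves (7).

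For (8), put $i=\lfloor j/2\rfloor$ and $\mathfrak c=\mathfrak a_i(f)\cap\mathfrak a_i(g)$. This ideal has codimension at most $b_i(f)+b_i(g)$. Given $a\in\mathfrak c$, choose $P\in\operatorname{Ann}f$ and $P'\in\operatorname{Ann}g$, each of $T_1$-degree at most $i$ and with coefficient $a$ at $T_1^i$. Then $T_1^{j-2i}PP'$ annihilates $f-g$, has $T_1$-degree at most $j$, and has coefficient $a^2$ at $T_1^j$. Hence $a^2$ annihilates $h=f_{u+j}-g_{u+j}$.

Fix a monomial order on $R'$. The codimension of an ideal equals the number of its *standard* monomials, meaning those that are not the leading monomial of any of its elements. If $T^\alpha$ leads $a\in\mathfrak c$, then $T^{2\alpha}$ leads $a^2\in\operatorname{Ann}h$. So if $T^\sigma$ is standard for $\operatorname{Ann}h$, then $T^{\lfloor\sigma/2\rfloor}$ is standard for $\mathfrak c$. The map $\sigma\mapsto\lfloor\sigma/2\rfloor$ is $2^{d-1}$-to-one, which gives (8). ∎

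Define a set of starting positions by
$$U=\{0,\dots,N_1-1\},\quad\{0,\dots,2N_1-1\},\quad\text{or}\quad\{0,\dots,N_1-2k\},$$
according to whether the first axis is periodic, mirrored or free. In the free case assume $N_1\ge4k$. For admissible $f$ and $u$ uniform in $U$,
$$\mathbb E\,w(f_{u+j})\le2w(f),\qquad0\le j<2k.\tag{9}$$
Indeed, in the first two cases the expectation equals $w(f)$. In the third, $u+j$ is uniform on at least half of the $N_1$ slices of $Q$.

The next lemma is a form of the Donoho–Stark uncertainty principle [16].

**Lemma 2.** *If every free axis has length at least $4k$, then each nonzero admissible array of order at most $k$ satisfies $k\,w(f)\ge2^{-d}$.*

*Proof.* The case $d=0$ is clear. Let $d\ge1$ and $u\in U$. By Lemma 1(a), there is a first $j\in\{0,\dots,k-1\}$ with $f_{u+j}\ne0$. By (7) and induction, $b_j(f)\,w(f_{u+j})\ge2^{1-d}$. So for every $u$,
$$\sum_{j<k}b_j(f)\,w(f_{u+j})\ge2^{1-d}.$$
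Averaging with (9) gives $2k\,w(f)\ge2^{1-d}$. ∎

*Proof of Theorem 2.* We use induction on $d$. For $d=0$, the sum is $(q-1)e^{-\lambda k}\le e^{-\lambda/2}$.

Let $d\ge1$, and let $\mathcal F$ be the set of arrays in (6). By Lemma 1(a), applied to differences, a member of $\mathcal F$ is determined by $2k$ consecutive slices, and also by a cube of side $2k$. In particular, $|\mathcal F|\le q^{(2k)^d}$. Set
$$\mu=2^d(d+2)A_{d-1}\log(2kq).$$
For an integer $1\le\beta\le2^{d+1}k$, we have $\gamma_{d-1}\beta\le\gamma_dk$ and $\log(2\beta q)\le(d+2)\log(2kq)$. The induction hypothesis therefore gives
$$Z_{d-1}(\beta,\mu)\le e^{-\mu/2^d}\le\frac1{2k}.\tag{10}$$

*Step 1: rounding the profile.* Let $f\in\mathcal F$. On the block of indices $2^i-1\le j<2^{i+1}-1$, define $\bar b_j$ as the least power of two that is at least $b_{2^i-1}(f)$, or as $0$ if that entry is $0$. Then $b_j(f)\le\bar b_j\le2k$. Monotonicity of the profile gives
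$$\sum_j\bar b_j\le2\sum_{i\ge0}2^i\,b_{2^i-1}(f)\le2\Big(b_0(f)+2\sum_{j\ge1}b_j(f)\Big)\le4k.$$
Only the first $\ell=\lfloor\log_2k\rfloor+1$ blocks can be nonzero. Their values are nonincreasing and lie in a set of size $\ell+2$. Hence there are at most $\binom{2\ell+1}{\ell}\le4^\ell\le4k^2$ rounded profiles.

For each rounded profile $\bar b$, let $\mathcal F_{\bar b}$ be the corresponding part of $\mathcal F$, and put
$$\beta_j=2^d\,\bar b_{\lfloor j/2\rfloor},\qquad\varphi_u(f)=\sum_{j<2k}\beta_j\,w(f_{u+j}).$$
Note that $\beta_j\le2^{d+1}k$ and $\sum_j\beta_j\le2^{d+3}k$.

*Step 2: revealing the slices.* We claim that for each $\bar b$ and $u$,
$$\sum_{f\in\mathcal F_{\bar b}}e^{-2\mu\varphi_u(f)}\le3.\tag{11}$$
Fix a prefix $(f_u,\dots,f_{u+j-1})$ that occurs in $\mathcal F_{\bar b}$, and let $\mathcal G$ be the set of slices that can follow it in $\mathcal F_{\bar b}$. By (8), any two members of $\mathcal G$ differ by an admissible array of order at most $\beta_j$.

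Let $g_0$ be a member of $\mathcal G$ of least weight. Then $w(g-g_0)\le2w(g)$ for every $g\in\mathcal G$. The differences $g-g_0$ are distinct, so (10) gives
$$\sum_{g\in\mathcal G}e^{-2\mu\beta_jw(g)}\le\sum_{g\in\mathcal G}e^{-\mu\beta_jw(g-g_0)}\le1+\frac1{2k}.\tag{12}$$
If $\beta_j=0$, then $\mathcal G$ has one member and (12) still holds.

Let $S_j$ be the sum of $\exp\big(-2\mu\sum_{l<j}\beta_lw(f_{u+l})\big)$ over the distinct prefixes of length $j$. Then $S_0\le1$, and (12) gives $S_{j+1}\le(1+\frac1{2k})S_j$. Hence $S_{2k}<3$. A prefix of length $2k$ determines $f$, so (11) follows.

*Step 3: choosing the starting position.* Call $u\in U$ *good* for $f$ if $\varphi_u(f)\le2^{d+5}k\,w(f)$. By (9), $\mathbb E\,\varphi_u(f)\le2^{d+4}k\,w(f)$. So at least half of the positions are good for $f$.

Draw $(2k)^dq$ positions independently and uniformly from $U$. The probability that some $f\in\mathcal F$ has no good position among them is at most $q^{(2k)^d}2^{-(2k)^dq}<1$. Hence a single list of $(2k)^dq$ positions contains a good position for every $f$. Summing (11) over this list and over the rounded profiles yields
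$$\sum_{f\in\mathcal F}e^{-2^{d+6}\mu k\,w(f)}\le3\cdot4k^2\cdot(2k)^dq\le(2kq)^{d+3}.\tag{13}$$

Finally, let $\lambda\ge A_d\log(2kq)=2^{d+8}\mu$. Apply (13) to one quarter of the exponent $\lambda k\,w(f)$, and Lemma 2 to the other three quarters. This gives
$$Z_d(k,\lambda)\le(2kq)^{d+3}e^{-3\lambda/2^{d+2}}\le e^{-\lambda/2^{d+1}},$$
because $\lambda/2^{d+2}\ge64\mu\ge(d+3)\log(2kq)$. ∎

It remains to pass from complex patches to a finite field.

**Lemma 3.** *Let $f\ne0$ be a complex linear combination of at most $2\tau$ admissible arrays, each of order at most $\rho$, taken from a set of residue size $q$. Then there is a nonzero admissible array $\bar f$ over $\mathbb F_q$, of order at most $k=2\rho\tau$, that vanishes wherever $f$ does.*

*Proof.* Take $E$ and its valuation from Definition 3. Expand the coefficients of $f$ in a basis $\eta_1,\eta_2,\dots$ of their span over $E$. This gives $f=\sum_l\eta_lh_l$, where each $h_l$ is an $E$-linear combination of the same arrays. Since the $\eta_l$ are linearly independent over $E$, each $h_l$ vanishes wherever $f$ does. Choose a nonzero one, say $h$.

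The valuations of the values of $h$ are bounded below and discrete, so we may scale $h$ to make their minimum $0$. Let $\bar f$ be its image in the residue field, viewed inside $\mathbb F_q$. It is nonzero and admissible, and it vanishes wherever $h$ does.

Since $\operatorname{ord}h\le k$, all minors of size $k+1$ of $(h(x+y))$ are zero. They remain zero after reduction, so $\operatorname{ord}\bar f\le k$. ∎

*Proof of Theorem 1.* For a fixed array $g$ over $\mathbb F_q$, the number of pixels of $\Lambda$ at which $g\ne0$ has mean $m\,w(g)$. The Chernoff bound is valid for sampling without replacement [17]. It shows that this number is at most $m\,w(g)/2$ with probability at most $e^{-m\,w(g)/8}$.

Sum these probabilities using Theorem 2 with $\lambda=m/(8k)$. With probability at least (5), every nonzero admissible $g$ of order at most $k$ is then nonzero at more than
$$\frac{m\,w(g)}2\ge\frac m{2^{d+1}k}$$
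pixels of $\Lambda$, where the inequality is Lemma 2. This event does not involve $\Psi$.

The difference of two distinct $\tau$-sparse patches is the restriction of an array $f$ as in Lemma 3. Since $f$ is nonzero wherever $\bar f$ is, the theorem follows. ∎

Several ingredients of the proof have precedents. Deriving a sampling theorem from a count of objects of small weight is Karger's method for graph cuts [18], extended to linear codes in [19]. Those counts concern a fixed linear space, whereas the recurrence here is unknown and the family is nonlinear. Working one coordinate at a time is familiar from multivariate Prony and Berlekamp–Massey methods [15, 20]. Reduction modulo a prime appears in [11], and the $p$-adic embedding used below goes back to Lech [21].

## 4. CASE STUDIES

We apply Theorem 1 to three models and then give lower bounds. The following lemma supplies the residue size.

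**Lemma 4.** *Let $\omega=e^{2\pi\mathrm i/L}$, and let $z_1,\dots,z_s\in\mathbb C$, $s\ge0$, be algebraically independent over $\mathbb Q$. For a prime $p$, write $L=p^aL'$ with $p\nmid L'$, and let $o$ be the multiplicative order of $p$ modulo $L'$. Then every set of arrays with values in $\mathbb Z[\omega,z_1^{\pm1},\dots,z_s^{\pm1}]$ has residue size $p^o$.*

*In particular, one may take $q=2$ when $L$ is a power of two. For every $L$, one may take $q\le(2L)^C$, with $C$ an absolute constant.*

*Proof.* A prime ideal of $\mathbb Z[\omega]$ above $p$ has residue field $\mathbb F_{p^o}$. The completion of $\mathbb Q(\omega)$ at this ideal has uncountably many units, so it contains $s$ units that are algebraically independent over $\mathbb Q(\omega)$. Sending the $z_j$ to these units embeds $\mathbb Q(\omega,z_1,\dots,z_s)$ in the completion. The induced valuation is discrete and is nonnegative on the stated ring.

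For the last assertion, Linnik's theorem [22, Chapter 18] provides a prime $p\equiv1\pmod L$ with $p\le(2L)^C$. For this prime, $o=1$. ∎

The first case is a single orthonormal transform. Here $\tau$ need not be small relative to the side lengths.

**Corollary 1.** *Let $\Psi$ consist of the DCT on $Q$, or of the DFT on $Q$, and let $\tau\le n$. The mask is $\tau$-rank preserving with probability at least $1-e^{-c_dm/\tau}$ in each of the following cases:*

*(a) all $N_i$ are powers of one prime $p$, and $m\ge C_d\,\tau\log(2\tau)$;*

*(b) the $N_i$ are arbitrary, and $m\ge C_d\,\tau\log(2n)$.*

*The constants do not depend on $p$.*

*Proof.* Use mirrored axes for the DCT and periodic axes for the DFT. Take $\rho=2^d$ and $k=2^{d+1}\tau$. After scaling, the atoms have values in $\mathbb Z[\omega]$ with $L=4n$. Part (b) follows from Lemma 4 and Theorem 1.

In (a), Lemma 4 allows $q=p^2$. If $p<(3dk)^2$, then $\log(2kq)\le C_d\log(2\tau)$, and Theorem 1 applies.

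Suppose now that $p\ge(3dk)^2$. Let $g$ be a nonzero admissible array over $\mathbb F_q$ of order at most $k$. In characteristic $p$,
$$(T_i^2-1)^{N_i}=T_i^{2N_i}-1,$$
and this operator annihilates every translate of $g$. The translates span at most $k$ dimensions, so $(T_i^2-1)^kg=0$. By Newton's difference formula, on each parity class $x=\epsilon+2y$, $\epsilon\in\{0,1\}^d$, the array is a polynomial in $y\bmod p$ of degree less than $k$ in each variable. For some class this polynomial is nonzero.

Within $Q$, the coordinate $y_i$ takes at least $N_i/3$ values, and each residue modulo $p$ occurs at most $N_i/p$ times. Counting roots one variable at a time, $g$ vanishes on at most a fraction $3dk/p\le p^{-1/2}$ of the pixels in that class.

Each class contains at least $3^{-d}n$ pixels. Except with probability $2^de^{-m/(8\cdot3^d)}$, every class receives at least $m/(2\cdot3^d)$ samples. Conditional on such counts, $g$ vanishes on $\Lambda$ with probability at most $p^{-m/(4\cdot3^d)}$. By Theorem 2, there are at most $(2kq)^{A_dk}\le p^{3A_dk}$ arrays $g$. A union bound and Lemma 3 complete the proof. ∎

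The second case is an ensemble with no bound on size or coherence. Call a number *dyadic* if it has the form $\pi j/2^a$ with integers $j$ and $a$. Let $\Psi_2$ consist of all dictionaries whose atoms are products, over the axes, of factors $\cos(\alpha_ix_i+\theta_i)$ or $e^{\mathrm i\alpha_ix_i}$ with dyadic $\alpha_i,\theta_i$. It contains overcomplete cosine, sine and Fourier dictionaries of arbitrarily high redundancy.

**Corollary 2.** *Let the $N_i$ be arbitrary, and let $\tau\le\min_iN_i/(2^{d+1}\gamma_d)$. If $m\ge C_d\,\tau\log(2\tau)$, then the mask is $\tau$-rank preserving of $\Psi_2$ with probability at least $1-e^{-c_dm/\tau}$.*

*Proof.* Declare all axes free. After scaling, any finite set of atoms has values in $\mathbb Z[\omega]$ with $L$ a power of two. So $\Psi_2$ has type $(2^d,2)$, and Theorem 1 applies. ∎

For almost every $(\xi_1,\dots,\xi_s)\in\mathbb R^s$, the numbers $e^{\mathrm i\xi_j}$ are algebraically independent. By Lemma 4, Corollary 2 then remains true if integer combinations of the $\xi_j$ may be added to the frequencies and phases.

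The third case concerns digital images and allows all side lengths.

**Corollary 3.** *Let the $N_i$ be arbitrary. If $m\ge C_d\,\rho\log(2\rho)$, then with probability at least $1-e^{-c_dm/\rho}$, the mask is injective on the set of integer-valued patches whose cyclic shifts span at most $\rho$ dimensions.*

*Proof.* Extend these patches periodically and regard each as an atom. They form an ensemble of type $(\rho,2)$. Apply Theorem 1 with $\tau=1$. ∎

We finish with two obstructions. The first adapts the coupon-collecting example of [5] and [23, Lemma 15].

**Theorem 3.** *(a) Let $\tau\ge3$, and suppose that $n$ has a divisor $r$ with $\tau<r\le2\tau$. If*
$$m\le\min\Big(\frac n2,\ \frac{\tau\log\tau}8\Big),$$
*then the mask is $\tau$-rank preserving of the DCT with probability at most $\tau^{-1/2}$. The same holds for the DFT.*

*(b) Let $Q$ be an $N\times N$ square, and let $\Psi$ contain the overcomplete Fourier dictionary with atoms $e^{2\pi\mathrm i\langle s,x\rangle/(2N)}$, $s\in\{0,\dots,2N-1\}^2$. If $\tau\ge N$, then the mask is $\tau$-rank preserving with probability at most $m/n$.*

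*Proof.* (a) Write $r=\prod_ir_i$ with $r_i\mid N_i$. Along axis $i$, identify $x$ and $y$ when $x\equiv y$ or $x\equiv-1-y\pmod{2r_i}$. This divides $Q$ into $r$ cells of $n/r$ pixels each.

The $r$ atoms (3) in which every $s_i$ is a multiple of $N_i/r_i$ are linearly independent and constant on cells. So the indicator of each cell is a combination of $r\le2\tau$ atoms, and a rank-preserving mask must meet every cell. For the DFT, use the residue classes modulo $r_i$ instead.

Put $a_j=(n/r)/(n-j)$, so that $a_j\le2/r\le1/2$ for $j<m$. A given cell is missed with probability
$$\prod_{j<m}(1-a_j)\ge e^{-4m/r}\ge\tau^{-1/2}.$$
Two given cells are both missed with probability $\prod_j(1-2a_j)\le\prod_j(1-a_j)^2$. The number $X$ of missed cells thus satisfies $\operatorname{Var}X\le\mathbb EX$ and $\mathbb EX\ge\tau^{1/2}$. Chebyshev's inequality gives $\mathbb P(X=0)\le\tau^{-1/2}$.

(b) On $Q$ we have $0\le x_1+x_2\le2N-2$. Therefore
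$$\frac1{2N}\sum_{s=0}^{2N-1}e^{2\pi\mathrm is(x_1+x_2)/(2N)}$$
is the indicator of the corner pixel $(0,0)$. It uses $2N\le2\tau$ atoms, so a rank-preserving mask must contain that pixel. This has probability $m/n$. ∎

For power-of-two sides and $3\le\tau\le n/2$, the divisor in (a) always exists. Together with Corollary 1(a), this shows that the required number of random pixels has order $\min(n,\tau\log\tau)$. Part (b), with $N$ a power of two, shows that for square patches the range of $\tau$ in Corollary 2 cannot be enlarged by more than a constant factor.

## 5. CONCLUSIONS

We determined the order of the number of random pixels needed for uniform uniqueness in the DCT and DFT with power-of-two sides, in every fixed dimension. While $\tau$ is at most a small multiple of the shortest side, enlarging the model to all dyadic trigonometric dictionaries costs only a constant factor.

The constants are $2^{O(d^2)}$ and have not been optimized, so the bounds say little about the small patches simulated in [3]. The hypotheses do not cover general trained dictionaries. Theorem 1 tolerates a few corrupted pixels, but it gives neither stability under dense noise nor a polynomial-time decoder. We do not know whether $O(\tau\log\tau)$ pixels suffice for all side lengths, or whether the arithmetic hypothesis can be removed.

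## 6. REFERENCES

[1] J. Mairal, F. Bach, J. Ponce, G. Sapiro, and A. Zisserman, "Non-local sparse models for image restoration," in *Proc. ICCV*, 2009.

[2] G. Yu, G. Sapiro, and S. Mallat, "Solving inverse problems with piecewise linear estimators: From Gaussian mixture models to structured sparsity," *IEEE Trans. Image Processing*, vol. 21, 2012.

[3] E. Miandji and J. Unger, "On nonlocal image completion using an ensemble of dictionaries," in *Proc. ICIP*, 2016.

[4] S. Gleichman and Y. C. Eldar, "Blind compressed sensing," *IEEE Trans. Information Theory*, vol. 57, 2011.

[5] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Information Theory*, vol. 52, 2006.

[6] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. SODA*, 2016.

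[7] A. Iosevich, Z. Li, and K. Yu, "Spectral synthesis, Fourier extension, and arithmetic in $\mathbb Z_N^d$," arXiv:2609.25404, 2026.

[8] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *Journal of Complexity*, vol. 26, 2010.

[9] F. Dai, J. Ran, and V. N. Temlyakov, "Basis selection, universal sampling discretization, and sampling recovery," arXiv:2611.10402, 2026.

[10] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Information Theory*, vol. 60, 2014.

[11] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Mathematical Research Letters*, vol. 12, 2005.

[12] B. Alexeev, J. Cahill, and D. G. Mixon, "Full spark frames," *Journal of Fourier Analysis and Applications*, vol. 18, 2012.

[13] B. Osgood, A. Siripuram, and W. Wu, "Discrete sampling and interpolation: Universal sampling sets for discrete bandlimited spaces," *IEEE Trans. Information Theory*, vol. 58, 2012.

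[14] T. Sauer, "Prony's method in several variables: Symbolic solutions by universal interpolation," *Journal of Symbolic Computation*, vol. 84, 2018.

[15] B. Diederichs, M. N. Kolountzakis, and E. Papageorgiou, "How many Fourier coefficients are needed?," arXiv:2107.10348, 2021.

[16] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM Journal on Applied Mathematics*, vol. 49, 1989.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[18] D. R. Karger, "Random sampling in cut, flow, and network design problems," *Mathematics of Operations Research*, vol. 24, 1999.

[19] S. Khanna, A. Putterman, and M. Sudan, "Code sparsification and its applications," in *Proc. SODA*, 2024.

[20] S. Sakata, "Extension of the Berlekamp–Massey algorithm to $N$ dimensions," *Information and Computation*, vol. 84, 1990.

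[21] C. Lech, "A note on recurring series," *Arkiv för Matematik*, vol. 2, 1953.

[22] H. Iwaniec and E. Kowalski, *Analytic Number Theory*, American Mathematical Society, 2004.

[23] A. S. Bandeira, M. E. Lewis, and D. G. Mixon, "Discrete uncertainty principles and sparse signal processing," arXiv:1504.01014, 2015.
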